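# The Cost of Commutativity in Model Reduction of Semistable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziemann and Zhou computed the $\mathcal H_2$-error of those reductions of a semistable system that commute with the generator. This paper determines, up to a logarithm, how much can be gained by giving up commutativity. We consider complex systems with finitely many bounded inputs and outputs, whose generator has a Riesz basis of eigenvectors and simple, discrete nonzero eigenvalues. The order of a model counts its decaying states. Let $M$ be the $H^\infty$ interpolation constant of the reflected nonzero spectrum.

The worst-case ratio between the best commuting error and the best unrestricted error of equal order lies between $M/\pi$ and $2eM(1+2\log M)$. With twice the order the ratio is at most $M$, and for a boundary-damped string no number of modes lowers this constant. Some fixed multiple of the order gives a bounded ratio if and only if the spectrum is a finite union of interpolating sequences. This fails for the insulated heat equation.

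## I. Introduction

This article concerns the accuracy that is lost when a reduced model is required to commute with the dynamics it approximates. Ziemann and Zhou [1] call such reductions invariant. They prove that semistability and approximate controllability are inherited, and they express the $\mathcal H_2$-error through a semistability Gramian. The first direction they propose for further work is to remove the commutativity assumption. We ask by how much any such extension could reduce the error.

Both kinds of reduction have been studied extensively. For flexible structures, modal coordinates become balanced as the damping tends to zero [2], and the best modal truncation of a finite-dimensional system can be found by integer programming [3]. For unrestricted $\mathcal H_2$ reduction there are necessary optimality conditions [4], recently extended to infinite dimensions [5], and lower bounds for scalar functions based on Hankel operators [6]. To our knowledge, however, it was not known for which generators the two optimal errors are comparable.

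Our contribution is to answer this question for generators with a Riesz basis of eigenvectors and simple, discrete nonzero eigenvalues. The errors are comparable for all orders, inputs and outputs exactly when the spectrum satisfies Carleson's interpolation condition [7]. The worst ratio is then the interpolation constant $M$, up to a logarithm. For plain modal truncation it is $M^2$, up to logarithms. None of the bounds depends on the order or on the number of inputs and outputs.

We use the classical link between interpolation and Riesz sequences [8], and two methods from column subset selection: maximal volume [12] and volume sampling [13]–[16]. For general matrices, selecting $r$ columns loses a factor that grows with $r$. Here a Lyapunov inequality, which survives both projection and inversion of the Gramian, removes this growth.

## II. Problem Setting

All spaces are complex. Consider the system
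$$\dot x=Ax+Bu,\qquad y=Cx \tag{$\Sigma$}$$
on a Hilbert space $X$, where $A$ generates a $C_0$-semigroup $S(t)$, and $B:\mathbb C^m\to X$ and $C:X\to\mathbb C^p$ are bounded.

**Standing assumption.** The space $X$ has a Riesz basis consisting of a finite basis of $\ker A$ and of eigenvectors $\phi_n$ with $A\phi_n=-\lambda_n\phi_n$. The points of $\Lambda=\{\lambda_n\}$ are distinct, have no finite accumulation point, and satisfy $\inf_n\operatorname{Re}\lambda_n>0$.

Then $S(t)$ is exponentially semistable, and its limit $S_\infty$ is the coordinate projection onto $\ker A$.

A *reduced model* is a finite-dimensional system $\hat\Sigma(\hat A,\hat B,\hat C)$ for which $\hat S(t)=e^{\hat At}$ has a limit $\hat S_\infty$. Its *order* is $\operatorname{rank}\hat A$, the number of decaying states. Its *error* is the $\mathcal H_2$-norm of $\Sigma-\hat\Sigma$, that is, the $L^2$-norm of the difference of the impulse responses, with the Frobenius norm on matrices.

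Following [1], a reduced model on a space $V$ is *invariant* if there are a bounded surjection $\Pi:X\to V$ and a bounded lifting $\sigma:V\to X$ such that
$$\hat A\Pi=\Pi A\ \text{ on }D(A),\qquad \hat B=\Pi B,\qquad \hat C=C\sigma,\qquad \sigma\Pi=I\ \text{ on }\ker A .$$
It is a *truncation* if $\Pi$ is a coordinate projection and $\sigma$ is the inclusion. We write
$$E_r\le E_r^{\rm inv}\le E_r^{\rm tr}$$
for the infimum of the error over all reduced models, invariant models and truncations of order at most $r$, respectively.

Let $\kappa_{\rm inv}$ and $\kappa_{\rm tr}$ be the least constants in $[1,\infty]$ such that
$$E_r^{\rm inv}\le\kappa_{\rm inv}E_r,\qquad E_r^{\rm tr}\le\kappa_{\rm tr}E_r$$
for all $m,p,B,C$ and $r\ge0$. They depend only on $A$ and are estimated in Theorem V.3.

To describe the errors, put $k_z(t)=\sqrt{2\operatorname{Re}z}\,e^{-zt}$ and $k_n=k_{\lambda_n}$. Let the row vector $b_n$ be the $\phi_n$-coordinate of $B$, and set
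$$f_n=k_n\,\frac{b_n}{\|b_n\|},\qquad c_n=\frac{\|b_n\|\,C\phi_n}{\sqrt{2\operatorname{Re}\lambda_n}},$$
with $f_n=0$ if $b_n=0$. The nonzero $f_n$ are linearly independent unit vectors in $\mathcal L=L^2(0,\infty;\mathbb C^{1\times m})$. The *transient response* of $\Sigma$ is
$$h(t)=C(S(t)-S_\infty)B=\sum_nc_nf_n(t).$$
Here $\sum\|c_n\|<\infty$, because $(b_n)$ and $(C\phi_n)$ are square summable.

A reduced model has finite error exactly when $\hat C\hat S_\infty\hat B=CS_\infty B$. Its error is then $\|h-\hat h\|$, where $\hat h$ is its transient response. Integrators do not contribute to the order, so $E_r$ is the distance from $h$ to the impulse responses of stable systems with at most $r$ states.

For a finite index set $R$, let $P_R$ be the orthogonal projection onto $\operatorname{span}\{f_n:n\in R\}$.

**Lemma II.1.** *We have*
$$E_N^{\rm inv}=\inf_{|R|\le N}\Big\|\sum_nc_n(I-P_R)f_n\Big\|,\qquad E_N^{\rm tr}=\inf_{|R|\le N}\Big\|\sum_{n\notin R}c_nf_n\Big\|.$$

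*Proof.* The second formula is immediate. Given an invariant model of order at most $N$, let $R=\{n:\Pi\phi_n\neq0\}$. The vectors $\Pi\phi_n$, $n\in R$, are eigenvectors of $\hat A$ for distinct nonzero eigenvalues, so $|R|\le N$. The rows of
$$\hat h(t)=\sum_{n\in R}C\sigma\Pi\phi_n\,e^{-\lambda_nt}b_n$$
lie in the range of $P_R$. This proves "$\ge$" in the first formula.

Conversely, fix $R$, where we may assume that $b_j\ne0$ for $j\in R$. Let $\Pi$ be the coordinate projection onto $V=\ker A\oplus\operatorname{span}\{\phi_j:j\in R\}$, and let $\hat A=A|_V$. Write
$$P_R(e^{-\lambda_nt}b_n)=\sum_{j\in R}\alpha_{nj}e^{-\lambda_jt}b_j .$$
The numbers $\alpha_{nj}=O(\|b_n\|)$ are square summable in $n$. Define $\sigma=I$ on $\ker A$ and $\sigma\phi_j=\sum_n\alpha_{nj}\phi_n$. This gives an invariant model, even one with $\Pi\sigma=I$, and $\hat h=\sum_nc_nP_Rf_n$. ∎

In particular, for fixed $B$, both $E_r$ and $E_N^{\rm inv}$ are 1-Lipschitz functions of $h$.

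We call an input *full* if $m=1$ and every $b_n$ is nonzero. For a full input, every finite sum $\sum a_nk_n$ is the transient response of some bounded scalar output.

## III. The Interpolation Constant

We next introduce the spectral quantities that enter the estimates. For $z,w$ in the right half-plane, put
$$\theta_z(s)=\frac{s-z}{s+\bar z},\qquad \rho(z,w)=|\theta_z(w)|.$$
Then $\rho$ is the pseudo-hyperbolic metric, and $1-\rho(z,w)^2=|\langle k_z,k_w\rangle|^2$.

**Definition III.1.** The *interpolation constant* $M\in[1,\infty]$ is the least constant such that, whenever $|w_n|\le1$, some $\varphi\in H^\infty$ of norm at most $M$ satisfies $\varphi(\lambda_n)=w_n$ for all $n$. We call $\Lambda$ *interpolating* if $M<\infty$. The *Bessel constant* $\beta\in[1,\infty]$ is the least constant with $\|\sum a_nk_n\|^2\le\beta\sum|a_n|^2$ for all finite sums. Finally,
$$\delta_n=\prod_{j\ne n}\rho(\lambda_j,\lambda_n),\qquad\delta=\inf_n\delta_n,\qquad\Phi(z)=\sum_n\big(1-\rho(z,\lambda_n)^2\big).$$

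Note that $\Phi(z)=\sum_n|\langle k_z,k_n\rangle|^2\le\beta$. We use four known facts. Those usually stated for the disc carry over by the Cayley transform.

**(F1)** For $\varphi\in H^\infty$ there is an operator $\varphi(D)$ on $L^2(0,\infty)$ of norm $\|\varphi\|_\infty$ with $\varphi(D)k_z=\varphi(z)k_z$. Under the Laplace transform it is the adjoint of multiplication by $\overline{\varphi(\bar s)}$. If $\theta=\theta_{z_1}\cdots\theta_{z_r}$, then $\|\theta(D)g\|$ is the distance from $g$ to the span of the functions $t^je^{-z_it}$, with $j$ less than the multiplicity of $z_i$. We apply these operators to matrix functions entrywise.

**(F2)** (Pick's theorem [9].) For finite $J$, the least norm of a $\varphi\in H^\infty$ with $\varphi(\lambda_n)=w_n$, $n\in J$, equals the norm of the map $k_n\mapsto w_nk_n$ on $\operatorname{span}\{k_n:n\in J\}$. By normal families, $M$ is the supremum of the interpolation constants $M_J$ of the finite subsets.

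**(F3)** ([11, Theorem 0.2].) $\beta\le2e\sup_n\Phi(\lambda_n)$.

**(F4)** (See [10].) $\beta<\infty$ if and only if $\Lambda$ is a finite union of interpolating sequences.

The following lemma is a quantitative form of the classical results of [7], [8]. We include a proof because the exact constant matters.

**Lemma III.2.** *The constant $M$ is the supremum of the norms of the maps $k_n\mapsto w_nk_n$ on finite spans with all $|w_n|=1$. Moreover $1/\delta\le M\le\beta/\delta$. If $M<\infty$, then for all finite sums*
$$M^{-1}\sum\delta_n|a_n|^2\le\Big\|\sum a_nk_n\Big\|^2\le M\sum\delta_n|a_n|^2. \tag{1}$$

*Proof.* Fix a finite $J$. Let $\Gamma_{jn}=\langle k_n,k_j\rangle$, $\gamma_n=\prod_{j\in J\setminus\{n\}}\theta_{\lambda_j}(\lambda_n)$ and $\delta_{n,J}=|\gamma_n|$. The inversion formula for Cauchy matrices reads
$$(\Gamma^{-1})_{nj}=\frac{\overline{\Gamma_{nj}}}{\gamma_n\overline{\gamma_j}} .$$
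Hence the matrix $G$ with entries $\Gamma_{jn}/\sqrt{\delta_{j,J}\delta_{n,J}}$ satisfies $G^{-1}=W\overline GW^*$, where $W=\operatorname{diag}(\delta_{n,J}/\gamma_n)$ is unitary.

Put $\mu=\|G\|$. The spectrum of $G$ lies in $[1/\mu,\mu]$, so (1) holds on $J$ with $\mu$ and $\delta_{n,J}$ in place of $M$ and $\delta_n$. By (F2), $M_J\le\mu$.

If $\xi$ is a unit eigenvector of $G$ for $\mu$, then $W\bar\xi$ is one for $1/\mu$, and the entries of the two vectors have the same moduli. A unimodular multiplier therefore maps a function of norm $\mu^{-1/2}$ to one of norm $\mu^{1/2}$. Thus $M_J=\mu$, and this value is attained by a unimodular multiplier.

Finally, $1/\delta_{n,J}=G_{nn}\le\mu\le\beta/\delta$. Let $J$ exhaust the index set. ∎

Since $1-\rho^2\le\log\rho^{-2}$, the lemma and (F3) give
$$\beta\le2e\big(1+2\log(1/\delta)\big)\le2e(1+2\log M). \tag{2}$$
In particular, $M<\infty$ is equivalent to Carleson's condition $\delta>0$.

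## IV. The Gramian

Up to scaling and transposition, the Gram matrix of the $f_n$ is the semistability Gramian of [1] in modal coordinates. It therefore solves a Lyapunov equation. After a reduction we retain only an inequality, but this is enough.

**Definition IV.1.** A finite family $(g_n)_{n\in J}$ in a Hilbert space is *dissipative* if its Gram matrix $G_{jn}=\langle g_n,g_j\rangle$ satisfies
$$L^*G+GL\succeq0,\qquad L=\operatorname{diag}(\lambda_n)_{n\in J}.$$

This property is preserved by passing to subfamilies and by multiplying each $g_n$ by a scalar.

**Lemma IV.2.** *Let $K\subset\mathcal L$ be finite-dimensional and invariant under the left shifts $f\mapsto f(\cdot+t)$, $t\ge0$. Let $Q$ be the orthogonal projection onto $K^\perp$. Then $(Qf_n)_{n\in J}$ is dissipative for every finite $J$.*

*Proof.* A left shift is a contraction that maps $K$ into $K$, so it does not increase the distance to $K$. Thus
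$$\Big\|\sum a_ne^{-\lambda_nt}Qf_n\Big\|^2\le\Big\|\sum a_nQf_n\Big\|^2,\qquad t\ge0.$$
Differentiate at $t=0$. ∎

Dissipative families obey the same estimates as the scalar exponentials.

**Lemma IV.3.** *Let $M<\infty$, let $(g_n)_{n\in J}$ be dissipative and let $g=\sum a_ng_n$. Then*
$$M^{-1}\sum\delta_n|a_n|^2\|g_n\|^2\le\|g\|^2\le M\sum\delta_n|a_n|^2\|g_n\|^2, \tag{3}$$
$$\|g\|^2\le\beta\sum|a_n|^2\|g_n\|^2. \tag{4}$$
*If the family is linearly independent and $d_n$ is the distance from $g_n$ to the span of the other members, then also*
$$\|g\|^2\ge\beta^{-1}\sum|a_n|^2d_n^2. \tag{5}$$

*Proof.* Since $L^*G+GL\succeq0$, there are vectors $u_n\in\mathbb C^J$ with
$$(\bar\lambda_j+\lambda_n)G_{jn}=2\sqrt{\operatorname{Re}\lambda_j\operatorname{Re}\lambda_n}\,\langle u_n,u_j\rangle .$$
Thus $(g_n)$ has the same Gram matrix as $(k_nu_n)$, and $\|u_n\|=\|g_n\|$. Applying (1) and the definition of $\beta$ to each coordinate gives (3) and (4).

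For (5), multiply the Lyapunov inequality by $G^{-1}$ on both sides and conjugate the entries. This yields
$$L^*\overline{G^{-1}}+\overline{G^{-1}}L\succeq0 .$$
Hence $\overline{G^{-1}}$ is also the Gram matrix of a dissipative family. Its diagonal entries are $d_n^{-2}$, so (4) gives $G^{-1}\preceq\beta\operatorname{diag}(d_n^{-2})$. Inverting proves (5). ∎

We can now bound the error of an arbitrary model from below.

**Proposition IV.4.** *Let $M<\infty$ and $h=\sum_{n\in J}c_nf_n$ with $J$ finite. Suppose a reduced model of order at most $r$ has finite error $\mathcal E$. Then there is a left-shift-invariant $K\subset\mathcal L$ with $\dim K\le r$ such that the numbers $s_n=\operatorname{dist}(f_n,K)$ satisfy*
$$\sum_{n\in J}\delta_ns_n^2\|c_n\|^2\le M\mathcal E^2. \tag{6}$$

*Proof.* Let $K$ be the span of the rows of $(I-\hat S_\infty)\hat S(\cdot)\hat B$. It is shift invariant, and its dimension is at most $\operatorname{rank}(I-\hat S_\infty)=\operatorname{rank}\hat A$. It contains the rows of $\hat h$, so $\mathcal E\ge\|\sum c_nQf_n\|$. Apply Lemma IV.2 and the left inequality in (3) to each row. ∎

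## V. Model Reduction and Error Estimates

It remains to replace the space $K$, which need not contain any mode of the system, by a span of modes. One of our constructions uses the following volume sampling estimate. Its argument is known [13], [14], [16], and we include it for completeness.

**Lemma V.1.** *Let $H=\sum_{n\in J}g_ng_n^*$ be a finite sum on a finite-dimensional Hilbert space, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Suppose that $N>r\ge1$ and $\sum_{i>r}\mu_i\le r$. Then there is a random set $R$ with $|R|\le N$ such that the orthogonal projection $P'_R$ onto $\operatorname{span}\{g_n:n\in R\}$ satisfies*
$$\mathbb E(I-P'_R)\preceq\Big(I+\frac{N-r}{r}H\Big)^{-1}.$$

*Proof.* If $\operatorname{rank}H\le N$, take a set that spans the range of $H$. Otherwise, let $G_R$ be the Gram matrix of $(g_n)_{n\in R}$, and let $e_N$ be the $N$-th elementary symmetric function, applied to eigenvalues in the case of an operator. By the Cauchy–Binet formula, $\sum_{|R|=N}\det G_R=e_N(\mu)$. Choose $R$ with probability $\det G_R/e_N(\mu)$.

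Adding a vector $y$ to the family and using the same formula gives
$$\sum_{|R|=N}\det G_R\,\|(I-P'_R)y\|^2=e_{N+1}(H+yy^*)-e_{N+1}(H).$$
The right side depends only on $H$ and $y$. We may therefore evaluate the left side for the family $(\sqrt{\mu_j}\,v_j)$, where $(v_j)$ is an orthonormal eigenbasis of $H$. Writing $\mu^{(j)}$ for the list with $\mu_j$ omitted, we obtain
$$\mathbb E\|(I-P'_R)y\|^2=\sum_j|\langle y,v_j\rangle|^2\,\frac{e_N(\mu^{(j)})}{e_N(\mu)} .$$

Every set of $N$ indices contains at least $N-r$ indices above $r$. Hence
$$(N-r)\,e_N(\mu^{(j)})\le\Big(\sum_{i>r}\mu_i\Big)e_{N-1}(\mu^{(j)})\le r\,e_{N-1}(\mu^{(j)}).$$
It follows that
$$e_N(\mu)=e_N(\mu^{(j)})+\mu_je_{N-1}(\mu^{(j)})\ge\Big(1+\frac{N-r}{r}\mu_j\Big)e_N(\mu^{(j)}),$$
which proves the claim. ∎

The next theorem limits what any noncommuting method can gain.

**Theorem V.2.** *Under the standing assumption, suppose that $M<\infty$. For all $B$, $C$ and $r\ge1$:*

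1. $E_r^{\rm inv}\le\beta M\,E_r$.
2. *If $N>r$, then $E_N^{\rm inv}\le M\max\{1,\sqrt{r/(N-r)}\}\,E_r$. In particular, $E_{2r}^{\rm inv}\le M E_r$.*
3. $E_r^{\rm tr}\le M^2E_r$.

*Proof.* Setting $c_n=0$ outside a finite set $J$ changes each of the errors by at most $\sum_{n\notin J}\|c_n\|$. We may thus assume that $h=\sum_{n\in J}c_nf_n$, with $f_n\ne0$ on $J$. Fix a reduced model of order at most $r$ and finite error $\mathcal E$. Take $K$ and $s_n\in[0,1]$ from Proposition IV.4, and let $Q$ be the projection onto $K^\perp$.

For $\varepsilon>0$ put
$$\omega_n=\sqrt{M\delta_n(s_n^2+\varepsilon)},\qquad F_n=f_n/\omega_n,\qquad y_n=\omega_nc_n .$$
Then $h=\sum y_nF_n$, and (6) gives
$$\sum\|y_n\|^2\le M^2\mathcal E^2+O(\varepsilon). \tag{7}$$
The families $(QF_n)$ and $(s_nF_n)$ are dissipative, and their $n$-th members both have norm $s_n/\omega_n$. By (3),
$$\Big\|Q\sum a_nF_n\Big\|^2\le\sum|a_n|^2,\qquad\Big\|\sum a_ns_nF_n\Big\|^2\le\sum|a_n|^2. \tag{8}$$

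*Part 1.* If $|J|\le r$, retain all of $J$. Otherwise let $G_R$ denote the Gram matrix of $(F_n)_{n\in R}$, and choose $R\subset J$ of size $r$ to maximize $\det G_R$.

Fix $n\in J\setminus R$, and put $R'=R\cup\{n\}$ and $d=\|(I-P_R)F_n\|$. Within the family indexed by $R'$, the squared distance from any $F_j$ to the span of the others is
$$\frac{\det G_{R'}}{\det G_{R'\setminus\{j\}}}\ge\frac{\det G_{R'}}{\det G_R}=d^2 .$$
Since $|R'|>\dim K$, some $f=\sum_{j\in R'}a_jF_j$ with $\sum|a_j|^2=1$ is orthogonal to $K$. By (5) and (8),
$$d^2/\beta\le\|f\|^2=\|Qf\|^2\le1 .$$
So $\|(I-P_R)F_n\|^2\le\beta$ for every $n\in J$.

The range of $P_R$ is shift invariant, so $((I-P_R)F_n)$ is dissipative. Applying (4) to each row gives
$$\Big\|\sum y_n(I-P_R)F_n\Big\|^2\le\beta^2\sum\|y_n\|^2 .$$
Use Lemma II.1 and (7), let $\varepsilon\to0$, and take the infimum over the reduced models.

*Part 2.* On the finite-dimensional space $K+\operatorname{span}\{f_n:n\in J\}$, split $\sum F_nF_n^*=H+H'$, where
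$$H=\sum(1-s_n^2)F_nF_n^*,\qquad H'=\sum s_n^2F_nF_n^* .$$
By (8), $H'\preceq I$. Since $\|QF_n\|=s_n\|F_n\|$, we have
$$\operatorname{tr}(QH)=\sum(1-s_n^2)s_n^2\|F_n\|^2=\operatorname{tr}\big((I-Q)H'\big)\le r .$$
By Ky Fan's principle, the eigenvalues of $H$ after the $r$ largest sum to at most $r$.

Apply Lemma V.1 to $g_n=\sqrt{1-s_n^2}\,F_n$. With $\eta=\min\{1,(N-r)/r\}$, we obtain
$$\mathbb E(I-P_R)\preceq(I+\eta H)^{-1},\qquad I+\eta H\succeq\eta(H'+H)=\eta\sum F_nF_n^* .$$
The second inequality says that the map $a\mapsto(I+\eta H)^{-1/2}\sum a_nF_n$ has squared norm at most $1/\eta$. Applying this to each row gives
$$\mathbb E\Big\|\sum y_n(I-P_R)F_n\Big\|^2\le\eta^{-1}\sum\|y_n\|^2 .$$
Some $R$ does at least as well as the average, and we conclude as in Part 1.

*Part 3.* Let $R=\{n\in J:s_n<1/M\}$. If $|R|>r$, some nonzero $f=\sum_{n\in R}a_nf_n$ is orthogonal to $K$. Then (3) gives the contradiction
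$$M^{-1}\sum\delta_n|a_n|^2\le\|f\|^2=\|Qf\|^2\le M\sum\delta_ns_n^2|a_n|^2<M^{-1}\sum\delta_n|a_n|^2 .$$
Hence $|R|\le r$. By (6),
$$\sum_{n\notin R}\delta_n\|c_n\|^2\le M^2\sum\delta_ns_n^2\|c_n\|^2\le M^3\mathcal E^2. \tag{9}$$
By (3), the truncation to $R$ has squared error at most $M^4\mathcal E^2$. ∎

We now show that Parts 1 and 3 are sharp up to logarithms for every spectrum. The construction makes $r$ modes so large that every good invariant model must keep them. An unrestricted model can move these $r$ poles slightly, and thereby also approximate the remaining modes.

**Theorem V.3.** *Under the standing assumption, if $M<\infty$, then*
$$\frac M\pi\le\kappa_{\rm inv}\le2eM(1+2\log M),\qquad \frac{M^2}{4e^2(1+2\log M)^2}\le\frac1{\delta^2}\le\kappa_{\rm tr}\le M^2 .$$
*If $M=\infty$, then $\kappa_{\rm inv}=\kappa_{\rm tr}=\infty$. The lower bounds remain valid when $B$ is any fixed full input and the outputs are scalar.*

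*Proof.* The upper bounds follow from Theorem V.2 and (2); for $r=0$ all three errors equal $\|h\|$. The lower estimate for $\delta^{-2}$ follows from $M\le\beta/\delta$ and (2).

Fix a full input, finite sets $R\subset J$, and $g=\sum_{n\in J}a_nk_n$ with all $a_n\ne0$. Put $r=|R|$ and $\theta^\varepsilon=\prod_{j\in R}\theta_{\lambda_j+\varepsilon}$. For small $\varepsilon>0$, choose the output whose transient response is
$$h_\varepsilon=\sum_{n\in J}\frac{a_n}{\theta^\varepsilon(\lambda_n)}\,k_n .$$
By (F1), $E_r\le\|\theta^\varepsilon(D)h_\varepsilon\|=\|g\|$.

Any set $R'\neq R$ with $|R'|\le r$ omits some $n\in R$. By (F1), the distance from $h_\varepsilon$ to $\operatorname{span}\{k_j:j\in R'\}$ is at least
$$\frac{|a_n|}{|\theta^\varepsilon(\lambda_n)|}\prod_{j\in(J\cup R')\setminus\{n\}}\rho(\lambda_j,\lambda_n)\ \ge\ \frac{|a_n|}{|\theta^\varepsilon(\lambda_n)|}\Big(\inf_{j\ne n}\rho(\lambda_j,\lambda_n)\Big)^{|J|+r}.$$
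The infimum is positive because $\lambda_n$ is isolated. This distance therefore tends to infinity as $\varepsilon\to0$, uniformly in $R'$.

For the set $R$ itself, the invariant error is $\|\theta^0(D)h_\varepsilon\|$, and both it and the truncation error stay bounded. So $R$ is optimal for small $\varepsilon$, and in the limit
$$\Big\|\sum_{n\in J\setminus R}a_nk_n\Big\|\le\kappa_{\rm inv}\|g\|,\qquad\Big\|\sum_{n\in J\setminus R}\frac{a_n}{\theta^0(\lambda_n)}k_n\Big\|\le\kappa_{\rm tr}\|g\|. \tag{10}$$
By continuity, (10) holds for all coefficients $a_n$.

The first inequality bounds every multiplier with values in $\{0,1\}$ by $\kappa_{\rm inv}$. For $|w|=1$ we have
$$w=\frac12\int_0^{2\pi}e^{it}\,\mathbf 1\big[\operatorname{Re}(we^{-it})>0\big]\,dt .$$
Thus every unimodular multiplier has norm at most $\pi\kappa_{\rm inv}$, and Lemma III.2 gives $M\le\pi\kappa_{\rm inv}$. As $\kappa_{\rm inv}\le\kappa_{\rm tr}$, this also settles the case $M=\infty$.

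In the second inequality of (10), take $R=J\setminus\{n\}$ and $g=k_n-P_Rk_n$. Then $a_n=1$ and $\|g\|=|\theta^0(\lambda_n)|=\delta_{n,J}$. Hence $\kappa_{\rm tr}\ge\delta_{n,J}^{-2}$. Taking the supremum over $J$ and $n$ completes the proof. ∎

When $M=\infty$, one may try to compensate by keeping more modes. The following result says exactly when this succeeds.

**Theorem V.4.** *Under the standing assumption, the following are equivalent:*

1. *$\Lambda$ is a finite union of interpolating sequences.*
2. *There are $\ell\in\mathbb N$ and $\kappa<\infty$ such that $E_{\ell r}^{\rm tr}\le\kappa E_r$ for all $B$, $C$ and $r$.*
3. *There are $\ell\in\mathbb N$ and $\kappa<\infty$ such that $E_{\ell r}^{\rm inv}\le\kappa E_r$ for all $B$, $C$ and $r$.*
4. *For some full input there are $N\in\mathbb N$ and $\kappa<\infty$ such that $E_N^{\rm inv}\le\kappa E_1$ for all scalar outputs.*

*Proof.* The implications $2\Rightarrow3\Rightarrow4$ are clear.

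For $1\Rightarrow2$, let $\Lambda=\Lambda_1\cup\dots\cup\Lambda_\nu$, where each part has interpolation constant at most $M_0$. By (F4), $\beta<\infty$. By Lemma III.2, distinct points of one part are at $\rho$-distance at least $1/M_0$.

Link two points of $\Lambda$ if their distance is less than $\rho_0=1/(\nu M_0)$. Each connected component has at most $\nu$ points. Indeed, a connected set of $\nu+1$ points would contain two points of one part at distance less than $\nu\rho_0=1/M_0$.

Take a reduced model of order at most $r$ and finite error $\mathcal E$. Let $-z_i$ be the nonzero eigenvalues of $\hat A$, with multiplicity, and put $\theta=\prod_i\theta_{z_i}$. Then $\theta(D)\hat h=0$, so $\|\theta(D)h\|\le\mathcal E$. Moreover,
$$\sum_n\big(1-|\theta(\lambda_n)|^2\big)\le\sum_i\Phi(z_i)\le\beta r .$$
So at most $2\beta r$ points satisfy $|\theta(\lambda_n)|^2<1/2$. Let $R$ index the union of their components. Then $|R|\le2\nu\beta r$.

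Put $\chi=\theta\prod_{j\in R}\theta_{\lambda_j}$. Since $\log\rho^{-2}\le(1-\rho^2)/\rho_0^2$ for $\rho_0\le\rho\le1$, we have
$$|\chi(\lambda_n)|^2\ge\tfrac12e^{-\beta/\rho_0^2}=:c^2,\qquad n\notin R .$$
Choose $v_i\in H^\infty$ of norm at most $M_0/c$ with $v_i\chi=1$ at those points of $\Lambda_i$ that are not indexed by $R$. Expanding the product gives
$$\prod_{i=1}^\nu(1-v_i\chi)=1-v\chi,\qquad\|v\|_\infty\le(1+M_0/c)^\nu .$$
The function $v\chi$ equals $0$ at $\lambda_n$ for $n\in R$, and equals $1$ at every other $\lambda_n$. The truncation to $R$ therefore has error
$$\|(v\chi)(D)h\|\le\|v\|_\infty\|\theta(D)h\|\le(1+M_0/c)^\nu\,\mathcal E .$$

For $4\Rightarrow1$, fix $z\notin\Lambda$ in the right half-plane. Put
$$p_J=\prod_{n\in J}\rho(z,\lambda_n),\qquad p_*=\inf_{|R|\le N}p_R .$$
Then $p_*>0$, since $z$ is not an accumulation point of $\Lambda$. For finite $J$, choose the output with $h=P_Jk_z$. By (F1), $\|h-k_z\|=p_J$, so $E_1\le p_J$ and $E_N^{\rm inv}\ge p_*-p_J$. It follows that $p_*\le(1+\kappa)p_\infty$, where $p_\infty$ is the product over all indices.

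On the other hand, $\rho^2\le e^{-(1-\rho^2)}$ gives $p_\infty\le p_R\,e^{(N-\Phi(z))/2}$ whenever $|R|\le N$. Taking the infimum over $R$ and combining the two estimates yields
$$\Phi(z)\le N+2\log(1+\kappa).$$
By Fatou's lemma this extends to $z\in\Lambda$. Now (F3) and (F4) give statement 1. ∎

### A. Worked Example for a Damped String

We show that the constant in $E_{2r}^{\rm inv}\le ME_r$ is exact. Consider a string with one free end and one damped end:
$$w_{tt}=w_{\xi\xi}\ \text{ on }(0,1),\qquad w_\xi(0,t)=0,\qquad w_\xi(1,t)=-\alpha w_t(1,t),$$
where $0<\alpha<1$. Let $q=(1-\alpha)/(1+\alpha)$ be the reflection coefficient.

The substitution
$$\psi(\xi)=w(|\xi|)+\operatorname{sgn}(\xi)\int_0^{|\xi|}w_t$$
identifies the state space $H^1(0,1)\times L^2(0,1)$ with $H^1(-1,1)$. The generator becomes $A\psi=\psi'$, with boundary condition $\psi'(1)=q\psi'(-1)$. Its kernel consists of the constants. The other eigenvectors are $\phi_n=-e^{-\lambda_n\xi}/\lambda_n$, where
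$$\lambda_n=\mu+i\pi n,\qquad n\in\mathbb Z,\qquad\mu=\tfrac12\log(1/q).$$
The isomorphism $\psi\mapsto(\psi(1)-q\psi(-1),\psi')$ onto $\mathbb C\times L^2(-1,1)$ sends $1$ to $(1-q,0)$ and $\phi_n$ to $(0,e^{-\lambda_n\xi})$. These vectors form a Riesz basis, so the standing assumption holds.

**Proposition V.5.** *For the string, $M=1/q$. For every full input and all $N\ge2r\ge2$, the least constant $\kappa$ such that $E_N^{\rm inv}\le\kappa E_r$ for all scalar outputs is exactly $1/q$.*

*Proof.* Summing over periods gives
$$\Big\|\sum a_nk_n\Big\|^2=\frac{2\mu}{1-q^2}\int_0^2e^{-2\mu t}\Big|\sum a_ne^{-i\pi nt}\Big|^2dt .$$
The weight lies in $[q^2,1]$. Hence $(k_n)$ is a Riesz sequence, and (F2) gives $M\le1/q$. Its closed span consists of all $h\in L^2(0,\infty)$ with $h(t+2)=qh(t)$.

For $z>0$, this span contains the train of echoes
$$h_z(t)=q^jk_z(t-2j),\qquad2j\le t<2j+2,\quad j=0,1,\dots$$
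As $z\to\infty$,
$$\|h_z\|^2\to\frac1{1-q^2},\qquad\|h_z-k_z\|^2\to\frac{q^2}{1-q^2},$$
$$\sup_n|\langle h_z,k_n\rangle|\le\sqrt{2\mu}\,\|h_z\|_{L^1}\to0 .$$
By the last limit and the lower Riesz bound, $\|P_Rh_z\|\to0$ uniformly over $|R|\le N$.

Approximating $h_z$ by finite sums, we obtain bounded outputs along which
$$E_N^{\rm inv}\to(1-q^2)^{-1/2},\qquad \limsup E_r\le\limsup E_1\le q(1-q^2)^{-1/2}.$$
Thus $\kappa\ge1/q$. Theorem V.2 gives $\kappa\le M\le1/q$. ∎

In this example a first-order model captures the initial pulse and misses only its echoes, while any fixed number of modes captures almost nothing. Every value $M\in(1,\infty)$ occurs for some $\alpha$.

### B. Worked Example for the Heat Equation

The insulated bar considered in [1] has $\lambda_n=\pi^2n^2$, $n\ge1$. Here
$$\beta\ge\Phi(\lambda_n)\ge\sum_{j=1}^n\frac{4j^2n^2}{(j^2+n^2)^2}\ge\sum_{j=1}^n\frac{j^2}{n^2}\ge\frac n3 ,$$
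so $\beta=\infty$. By (F4) and Theorem V.4, for every full input, every $N$ and every $\kappa$, there is a bounded scalar output with
$$E_N^{\rm inv}>\kappa E_1 .$$
A single decaying state can thus outperform every invariant model of order $N$ by an arbitrarily large factor, however the modes and the lifting are chosen.

The case between the string and the bar also occurs. For $\mu>0$, the set
$$(\mu+i\pi\mathbb Z)\cup\big(\mu+i\pi\sqrt2\,(\mathbb Z+\tfrac12)\big)$$
is a disjoint union of two interpolating sequences whose points come arbitrarily close to each other. For this spectrum the ratio at equal order is unbounded, but a fixed multiple of the order makes it bounded.

### C. A Computational Perspective

The proof of Theorem V.2 selects modes with the help of a competing model. For truncation no such model is needed. When $M<\infty$, one may proceed as follows:

1. Compute the weights $\delta_n$ from the eigenvalues.
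2. Retain $\ker A$ and the $r$ modes with the largest values of $\delta_n\|c_n\|^2$.
3. Let $\tau_r^2$ be the sum of $\delta_n\|c_n\|^2$ over the discarded modes.

By (3), this truncation has error at most $M^{1/2}\tau_r$. Together with (9), and after passing to the limit from finite sums, this gives
$$M^{-3/2}\tau_r\le E_r\le M^{1/2}\tau_r .$$
The optimal error over all reduced models is therefore determined by the modal data, up to constants independent of $r$, $B$ and $C$.

## VI. Discussion and Conclusion

For the generators considered here, the worst-case cost of the commutativity assumption in [1] depends on the spectrum in one of three ways. If the spectrum is interpolating, removing the assumption gains a factor of order $M$ at equal model order, up to a logarithm. If it is only a finite union of interpolating sequences, the gain is unbounded at equal order, but becomes bounded when invariant models are allowed a fixed multiple of the order. In all other cases the gain is unbounded even for a first-order model against any fixed number of modes.

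The freedom to choose the lifting $\sigma$ also matters. Up to logarithms, it lowers the cost from $M^2$ to $M$.

We have not determined whether the logarithm in the upper bound for $\kappa_{\rm inv}$ is necessary. Theorem V.2 shows that it disappears once the order is increased by any fixed proportion. Multiple nonzero eigenvalues, and the requirement that reduced models be real, are not treated here.
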